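# Common Subspaces of Randomized Network Coding and their Min-Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under randomized network coding, every node collects a subspace of the source space. Min-cuts determine how fast the intersection of two such subspaces grows, but not the intersection of three. We determine what any number of nodes hold in common. For the lossless synchronous protocol, on any directed network and over any finite field, we find the dimension of every expression built from the collected subspaces by sums and intersections. The mean error is bounded independently of the time, the number of packets and the field. While the source has enough packets, $k$ nodes share $\gamma t+\lambda\log_q t+O(1)$ dimensions at time $t$. The integers $\gamma$ and $\lambda$ come from cuts that label the nodes with subspaces. For three nodes they do not depend on the field. For four nodes $\gamma$ can depend on the characteristic, and we characterize all possible dependencies. Finally, for large fields and no waiting times, we give the exact dimension for three nodes, and show that computing it for an unbounded number of nodes is equivalent to computing the rank of a symbolic matrix.

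## I. Introduction

In randomized network coding, each node stores the packets it receives and forwards random linear combinations of them. Its knowledge at time $t$ is thus a subspace $\Pi_v(t)$ of the source space. Jafari Siavoshani, Fragouli and Diggavi [1] observed that the relative position of these subspaces carries information about the network. In particular, they proposed that a peer detect bottlenecks from the overlap of the subspaces that its neighbors send.

This raises the question of how large that overlap is. The space
$$\Pi_{v_1}(t)\cap\dots\cap\Pi_{v_k}(t)$$
consists of the combinations of source packets that all $k$ nodes can compute. For $k=2$ its growth rate follows from three min-cuts by inclusion–exclusion. For $k=3$, two networks can have the same min-cut to every set of observed nodes and still have different rates (Example 2).

We answer the question with cuts that label each node by a subspace of a small auxiliary space. The value of a minimum cut gives the term linear in $t$, and the length of a longest chain of minimum cuts gives a logarithmic term. The remainder has exponential tails, uniformly in the time, the number of packets and the field (Theorem 2). The result covers networks with cycles and all expressions in sums and intersections. It rests on a theorem about the rank of a linear pencil evaluated at random triangular matrices (Theorem 1).

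We then study the role of the field. The common rate of three nodes is the same over all fields. In contrast, there is a small acyclic network in which four nodes gain one common packet per slot over $\mathbb F_{256}$, while their common rate over $\mathbb F_{257}$ is zero. A function from the primes to the nonnegative integers occurs as a common rate exactly when it equals its minimum at all but finitely many primes, and four nodes always suffice (Theorem 4).

Finally, we examine the bounded remainder for large fields and no waiting times. For three nodes we determine it exactly (Theorem 5). When $k$ is part of the input, computing it is equivalent to Edmonds' problem (Theorem 6), although the rate is computable in deterministic polynomial time.

Section II gives the model and §III the random matrix result. We prove the min-cut theorem in §IV, study the field in §V and exact dimensions in §VI, and conclude in §VII.

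### A. Related Work

The min-cut governs the rate of a single receiver [2], [3]. For the protocol with memory studied here, this is [1, Theorem 2], proved for large fields. The intersection results of [1] concern two subspaces at a time.

Brakensiek, Gopi and Makam [4, Theorem 1.15] found the dimension of the intersection of any number of spans of subsets of generic vectors. In network terms, this is one use of a network with a single layer of relays. Their answer is independent of the characteristic and computable in polynomial time. Our results show that in deeper networks the first property fails, and the second would derandomize Edmonds' problem.

The closest formula to ours is due to Sheng and Xiao [5, Lemmas 5.1 and 6.1]. In work on graph kernels, they express the rank of a network matrix over the free skew field as a minimum over subspace labelings. Formulas of this kind go back to Crawley-Boevey [6] and to the theory of noncommutative rank [7], [8]. The shape of our linear term is therefore known for free or generic coefficients. We show that the causal random protocol attains it over every finite field, including $\mathbb F_2$, and we find the second term.

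Logarithmic rank losses are known for line networks [9] and for a single random triangular matrix, where Van Peski [10] and Mészáros [11] also obtain the limiting fluctuations. Theorem 1 finds the coefficient of the logarithm for every pencil in any number of such matrices.

Our upper bound extends Haeupler's projection analysis [12] from one functional to a tuple of functionals. The lower bound uses the composition factors of semistable representations [13] and a variant of the Wong sequences used in [8]. The constructions of §V are of von Staudt type. Dougherty, Freiling and Zeger [14] used such constructions to make the solvability of networks with several demands depend on the characteristic. Here there is one source and the code is random.

## II. Models: Network Operation and Tests

### A. Notation

The network is a directed multigraph $G=(V,E)$, possibly with cycles. Every edge has unit rate, and higher rates are modeled by parallel edges. The source $S$ has no incoming edges and $r$ outgoing edges. For subspaces $U,U'$ let
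$$d(U,U')=\dim U-\dim(U\cap U').$$
We use the elementary inequalities
$$d(U,U'')\le d(U,U')+d(U',U''),\qquad d(U,U'\cap U'')\le d(U,U')+d(U,U''). \tag{1}$$

### B. Network Operation

We use the synchronous protocol of [1]. The source holds $\Pi_S=\mathbb F_q^n$. In slot $s\ge1$, edge $e=(u,v)$ carries a packet $y_e(s)\in\Pi_u(s-1)$. For $v\ne S$, the space $\Pi_v(s)$ is the span of the packets received by $v$ up to slot $s$.

During the first $\tau\ge0$ slots the packets may be chosen arbitrarily. This covers waiting times, since a waiting node sends zero. After slot $\tau$, each packet is uniform in $\Pi_u(s-1)$, independently of the other choices. We condition on the first $\tau$ slots throughout.

An *observer* is a set of edges $E_i$, and $\Pi_i(t)$ is the span of the packets carried by $E_i$ up to time $t$. Thus $E_i=\operatorname{In}(v)$ gives the subspace of a node. A single link gives the subspace that a peer receives from one neighbor.

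The letter $C$ denotes constants that depend only on the size of the network and of the test, expression or pencil under discussion. They never depend on $q,n,t$ or $\tau$. For a random variable $Z$ and a number $z$, we write $Z\approx z$ if
$$\mathbb P\big[\,|Z-z|>C(1+\tau+\theta)\,\big]\le Cq^{-\theta}\qquad\text{for all }\theta\ge0 .$$
This relation is preserved by sums and differences, and it implies $\mathbb E|Z-z|\le C(1+\tau)$.

### C. Tests

**Definition 1.** A *test* $K$ consists of a space $H$ of dimension $h$ and subspaces $K_e\subseteq H$ for $e\in E$. A linear map $\phi:\mathbb F_q^n\to H$ *passes* at time $t$ if $\phi(y_e(s))\in K_e$ for all $e$ and all $s\le t$. We denote by $D_K(t)$ the dimension of the space of maps that pass.

Given observers $E_1,\dots,E_k$ with $k\ge2$, we single out the following tests.

- The test $K^i$ has $H=\mathbb F_q$, with $K_e=0$ for $e\in E_i$ and $K_e=H$ otherwise.
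- The test $K^\cap$ has $H=\{x\in\mathbb F_q^k:\sum_i x_i=0\}$. With $H_i=\{x\in H:x_i=0\}$, it sets $K_e=\bigcap_{i:\,e\in E_i}H_i$. An empty intersection is $H$.

**Lemma 1.** We have
$$\dim\bigcap_{i=1}^k\Pi_i(t)=n-\sum_{i=1}^kD_{K^i}(t)+D_{K^\cap}(t). \tag{2}$$
More generally, every expression built from the $\Pi_i(t)$ by sums and intersections has dimension $n-D_K(t)+D_{K'}(t)$, for two tests determined by the expression and the observers.

*Proof.* See Appendix A. ∎

## III. Properties of Random Triangular Pencils over $\mathbb F_q$

A *pencil* $\Sigma$ is a list of linear maps $B_0,\dots,B_m:X\to Y$ between finite-dimensional $\mathbb F_q$-spaces. Let $N_1,\dots,N_m$ be independent uniform strictly lower triangular $t\times t$ matrices. We study the map $M_t(\Sigma):X^t\to Y^t$ given by
$$(M_tz)_s=B_0z_s+\sum_{i\ge1}\ \sum_{s'<s}N_i(s,s')\,B_iz_{s'} . \tag{3}$$

A *subpencil* is a pair of subspaces $(X',Y')$ with $B_iX'\subseteq Y'$ for all $i\ge0$. Its *surplus* is $\dim X'-\dim Y'$. Let $\delta(\Sigma)$ be the largest surplus, and call a subpencil *tight* if it attains this value. Surplus is a modular function, so tight subpencils are closed under sum and intersection.

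Take a maximal chain $\Sigma^0\subset\dots\subset\Sigma^J$ of tight subpencils. Its factors $\Sigma^j/\Sigma^{j-1}$ are square pencils. By the Jordan–Hölder theorem they do not depend on the chain, up to isomorphism and order.

**Definition 2.** We denote by $\ell(\Sigma)$ the number of factors on which $B_0$ is singular. The pencil is *balanced* if both $(0,0)$ and $(X,Y)$ are tight.

A block triangular map with invertible diagonal blocks is invertible. Refining a chain to a maximal one therefore gives the following.

**Observation 1.** In any chain of tight subpencils, $B_0$ is singular on at most $\ell(\Sigma)$ of the consecutive quotients.

Our moment computations reduce to counting monotone walks. The weight of a walk is the product of the weights of its steps.

**Lemma 2.** Consider a poset with at most $q^{C_0}$ elements, whose chains have at most $C_0$ elements. Let $\omega(R,R')\in\{0\}\cup[q^{-C_0},q^{C_0}]$ vanish unless $R\le R'$. Suppose that each $\omega(R,R)$ is either at most $1/2$ or equal to $1$, and call $R$ *critical* in the latter case. Let $Z_t$ be the total weight of the walks of $t\ge1$ steps from $R_0$. Then, with $C$ depending only on $C_0$:

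(a) If every walk of positive weight from $R_0$ visits at most $\ell+1$ critical elements, then $Z_t\le q^Ct^\ell$.

(b) If $R_0$ is critical and some such walk visits at least $\ell+1$ critical elements, then $Z_t\ge q^{-C}t^\ell$.

*Proof.* See Appendix A. ∎

**Theorem 1.** For every pencil and all $t\ge1$, with $\tau=0$ in the definition of $\approx$,
$$\dim\ker M_t(\Sigma)\approx\delta(\Sigma)\,t+\ell(\Sigma)\log_qt .$$

*Proof.* Write $\delta=\delta(\Sigma)$ and $\ell=\ell(\Sigma)$.

*Upper bound.* Fix $z\in X^t$, and let $R_s$ be the span of the vectors $B_iz_{s'}$ with $i\ge1$ and $s'\le s$. The double sum in (3) is uniform in $R_{s-1}$, independently for different $s$. Summing over $z$, we find that $q^{-\delta t}\,\mathbb E|\ker M_t|$ is the total weight of the $t$-step walks from $0$ on the subspaces of $Y$, where
$$\omega(R,R')=q^{-\delta-\dim R}\,\big|\{x\in X:\ B_0x\in R,\ R+\langle B_1x,\dots,B_mx\rangle=R'\}\big| .$$
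Let $X_R=\{x:B_ix\in R\text{ for all }i\ge0\}$. Then $\omega(R,R)=q^{\dim X_R-\dim R-\delta}$, so $R$ is critical exactly when $(X_R,R)$ is tight.

Suppose that a walk leaves a critical $R$ by means of a vector $x$, and later visits a critical $R'$. Then $x\in X_{R'}\setminus X_R$ and $B_0x\in R$. Hence $B_0$ is singular on the quotient of these two tight subpencils. Observation 1 and Lemma 2(a) give
$$\mathbb E|\ker M_t|\le q^{\delta t+C}\,t^\ell , \tag{4}$$
and Markov's inequality gives the upper tail.

*First moment from below.* Assume for now that $\Sigma$ is balanced, so that $\delta=0$ and $R^0=0$ is critical. Take a maximal chain $\Sigma^j=(X^j,Y^j)$. We build a walk in phases $j=1,\dots,J$.

In phase $j$, as long as some $x\in X^j\setminus X_R$ satisfies $B_0x\in R$, we move from $R$ to $R+\langle B_1x,\dots,B_mx\rangle$. Each move has positive weight, strictly enlarges $R$, and stays inside $Y^j$. Let $R^j$ be the state at the end of the phase.

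The kernel of $B_0:X^j\to Y^j/R^j$ is then contained in $X_{R^j}$. This kernel has dimension at least $\dim R^j$, because $\dim X^j=\dim Y^j$. On the other hand $\dim X_{R^j}\le\dim R^j$, because $\delta=0$. Both are therefore equalities. So $R^j$ is critical and
$$Y^j=B_0X^j+R^j .$$
If $R^j=R^{j-1}$, then $R^j\subseteq Y^{j-1}$, and $B_0$ is onto, hence invertible, on the $j$th factor. Every singular factor thus contributes a new critical state. Lemma 2(b) gives $\mathbb E|\ker M_t|\ge q^{-C}t^\ell$.

*Second moment.* The surplus of a subpencil of $\Sigma\oplus\Sigma$ is the surplus of its intersection with the first summand plus that of its projection to the second. Hence $\Sigma\oplus\Sigma$ is balanced, and its factors are those of $\Sigma$ taken twice. Moreover $|\ker M_t(\Sigma\oplus\Sigma)|=|\ker M_t(\Sigma)|^2$. By (4) the second moment is at most $q^Ct^{2\ell}$. The Paley–Zygmund inequality now gives a constant $C_1$ with
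$$\mathbb P[\dim\ker M_t\ge\ell\log_qt-C_1]\ge q^{-C_1}\qquad\text{for all }t\ge1. \tag{5}$$

*Amplification.* Let $\sigma=\lceil q^{C_1+\theta}\rceil$. If $\sigma>t$, the lower bound is trivial. Otherwise divide time into $\sigma$ intervals of length $\lfloor t/\sigma\rfloor\ge t/(2\sigma)$ and a remainder. Then $M_t$ is block triangular with square diagonal blocks, and $\sigma$ of these are independent copies of $M_{\lfloor t/\sigma\rfloor}$.

The nullity of $M_t$ is at least that of any diagonal block. Indeed, deleting the columns before the block and the rows after it leaves only that block and zeros. By (5), $\dim\ker M_t\ge\ell\log_q(t/2\sigma)-C_1$ except with probability $(1-q^{-C_1})^\sigma\le q^{-\theta}$. This proves the balanced case.

*General pencils.* We have
$$\dim\ker M_t(\Sigma)\ge\dim\ker M_t(\Sigma^J)=\delta t+\dim\operatorname{coker}M_t(\Sigma^J)\ge\delta t+\dim\operatorname{coker}M_t(\Sigma^J/\Sigma^0).$$
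The pencil $\Sigma^J/\Sigma^0$ is balanced, hence square, and has the same $\ell$. The lower bound follows. ∎

## IV. A Min-Cut Theorem for Subspaces

### A. Subspace Cuts

Fix a test $K$.

**Definition 3.** A *cut* $W$ assigns a label $W_v\subseteq H$, a subspace, to every node. For $e=(u,v)$ let $W_e=W_u\cap W_v\cap K_e$. The *value* of the cut is
$$c(W)=\sum_{e=(u,v)}(\dim W_u-\dim W_e).$$
For $A\subseteq H$, let $\mu(A)$ be the least value of a cut with $W_S=A$.

**Definition 4.** We write $W\prec W'$ if $W_v\subseteq W'_v$ for all $v$, and $W_u\cap W'_e\ne W_e$ for some edge $e=(u,v)$. Let $\ell(A)$ be the largest $\ell$ for which there are cuts $W^0\prec\dots\prec W^\ell$, all with source label $A$ and value $\mu(A)$.

In words, $W\prec W'$ means that $W'$ lets through some edge a vector that $W$ had to block. When $h=1$, a cut is simply a set of nodes.

**Theorem 2.** For every network, test and finite field, and all $n\ge0$ and $t\ge1$,
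$$D_K(t)\approx\Delta(n,t):=\max_{A\subseteq H}\big[\,n\dim A-\mu(A)\,t+\ell(A)\log_qt\,\big].$$

By Lemma 1, this determines the dimension of every expression in the collected subspaces at every stage of the dissemination, up to the error allowed by $\approx$.

For the proof, define a pencil $\Sigma_K$ with $X=\bigoplus_eK_e$ and $Y=H^E$. The map $B_0$ is the inclusion. For each pair of edges with $\operatorname{head}(e')=\operatorname{tail}(e)$, a map $B_{e'e}$ puts $-x_{e'}$ in coordinate $e$ and zero elsewhere. Every cut gives a subpencil
$$\Sigma(W)=(X(W),Y(W))=\Big(\bigoplus_eW_e,\ \bigoplus_eW_{\operatorname{tail}(e)}\Big)$$
of surplus $-c(W)$. Let $Y_A=\bigoplus_{e\in\operatorname{Out}(S)}A\subseteq Y$.

**Lemma 3.** The largest surplus of a subpencil $(X',Y')$ of $\Sigma_K$ with $Y'\supseteq Y_A$ is $-\mu(A)$.

*Proof.* See Appendix A. ∎

*Proof of Theorem 2.* If $t\le\tau$, both sides are within $C\tau$ of $nh$. Assume $t>\tau$.

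*Upper bound.* Fix a map $\phi$ with image $A$, and consider the cut $W_v=\phi(\Pi_v(s))$. After slot $\tau$ it evolves as a nondecreasing Markov chain, in which each edge $(u,v)$ carries a uniform vector of $W_u$.

Let $\omega(W,W')$ be $q^{\mu(A)}$ times the probability of moving from $W$ to $W'$ with the vector on each edge $e$ lying in $K_e$. Then $\omega(W,W)=q^{\mu(A)-c(W)}$, so the critical states are the minimum cuts. If a walk of positive weight leaves $W$ and later visits $W'$, then some edge has carried a vector of $W_u\cap K_e\cap W_v'$ outside $W_v$. Hence $W\prec W'$.

By Lemma 2(a), $\phi$ passes with probability at most $q^{C-\mu(A)(t-\tau)}t^{\ell(A)}$. At most $q^{n\dim A}$ maps have image $A$, so
$$\mathbb E\,q^{D_K(t)}\le q^{\Delta(n,t)+C(1+\tau)} .$$
Markov's inequality gives the upper tail.

*Lower bound.* Restrict to maps that vanish on the packets of the first $\tau$ slots. Modulo these packets, the later slots run the protocol with $\tau=0$, on a source space of dimension $n'\ge n-r\tau$. Since $|\Delta(n',t-\tau)-\Delta(n,t)|\le C\tau$, we may assume $\tau=0$. We may then generate the packets on each edge $e=(u,v)$ with $u\neq S$ as
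$$y_e(s)=\sum_{e'\in\operatorname{In}(u)}\ \sum_{s'<s}N_{e'e}(s,s')\,y_{e'}(s'),$$
with independent uniform coefficients.

Let $A$ attain the maximum, and let $W^0\prec\dots\prec W^\ell$ be as in Definition 4, with $\ell=\ell(A)$. By Lemma 3, the quotient $\bar\Sigma=\Sigma(W^\ell)/\Sigma(W^0)$ is balanced, and the $\Sigma(W^j)$ give tight subpencils of it. A vector of $W^{j}_u\cap W^{j+1}_e$ outside $W^j_e$, placed in coordinate $e$, shows that $B_0$ is singular on $\Sigma(W^{j+1})/\Sigma(W^j)$. Thus $\ell(\bar\Sigma)\ge\ell$ by Observation 1.

Now consider the linear map
$$\Psi:\operatorname{Hom}(\mathbb F_q^n,A)\oplus X(W^\ell)^t\to Y(W^\ell)^t,\qquad \Psi(\phi,z)=M_t(\Sigma(W^\ell))\,z-\Phi(\phi).$$
Here $\Phi(\phi)$ has entry $\phi(y_e(s))$ for source edges $e$, and zero for the other edges. If $\Psi(\phi,z)=0$, induction on $s$ gives $z_{s,e}=\phi(y_e(s))$. Thus $\phi$ determines $z$ and passes the test. Consequently
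$$D_K(t)\ge\dim\ker\Psi=n\dim A-\mu(A)t+\dim\operatorname{coker}\Psi .$$
The map $\Phi$ takes values in $Y_A^t\subseteq Y(W^0)^t$. Hence $\operatorname{coker}\Psi$ maps onto the cokernel of the square matrix $M_t(\bar\Sigma)$. Theorem 1 completes the proof. ∎

### B. Rate of Common Packets

Let $\mu$ and $\ell$ denote $\mu(H)$ and $\ell(H)$ for the test $K^\cap$. Let $c_i$ and $\ell_i$ be the corresponding numbers for $K^i$. Then $c_i$ is the ordinary min-cut from the source to observer $i$.

**Corollary 1.** If $n\ge(r+1)t$, then
$$\dim\bigcap_{i=1}^k\Pi_i(t)\approx\gamma\,t+\lambda\log_qt,\qquad \gamma=\sum_ic_i-\mu,\qquad\lambda=\ell-\sum_i\ell_i .$$

*Proof.* Raising the source label from $A$ to $H$ adds at most $r(h-\dim A)$ to the value of a cut. So for $A\ne H$ we have $n\dim A-\mu(A)t\le nh-\mu(H)t-t$. Hence $A=H$ attains the maximum in Theorem 2 up to a constant, for every test. Now apply (2). ∎

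We call $\gamma$ the *common rate* of the observers.

**Example 1.** Take the tree with edges $S\to u$, $u\to v_1$ and $u\to v_2$, and observe $v_1$ and $v_2$. For $v_1$ alone, $\{S\}\prec\{S,u,v_2\}$ is a longest chain of minimum cuts. So $c_i=\ell_i=1$. For the pair, every minimum cut excludes $u$, so $\mu=1$ and $\ell=0$. The two nodes share $t-2\log_qt+O(1)$ dimensions. If we double the edge $S\to u$, then $\ell_i=0$, $\mu=2$ and $\ell=1$. The common rate drops to zero, but the nodes still share $\log_qt+O(1)$ dimensions. ■

## V. Dependence on the Field

### A. General Properties and the Case of Three Observers

**Theorem 3.** (a) The common rate depends on $q$ only through the characteristic $p$. For fixed $p$, it is computable from the multigraph and the observers in deterministic polynomial time.

(b) For $k\le3$, both $\gamma$ and $\lambda$ are independent of the field. For $k=3$, the numbers $\mu$ and $\ell$ are attained by cuts that use only the five labels $0,H_1,H_2,H_3,H$.

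*Proof.* (a) We have $(W\cap W')_e=W_e\cap W'_e$ and $(W+W')_e\supseteq W_e+W'_e$. Hence $c(W+W')+c(W\cap W')\le c(W)+c(W')$, and there is a unique largest minimum cut with source label $H$. The test is defined over the prime field, so this cut is Galois invariant. Its labels therefore have bases over the prime field. Extension of scalars preserves values, so $\mu$ depends only on $p$.

By Lemma 3, $rh-\mu=\delta(\Sigma_K/(0,Y_H))$. The largest surplus of a pencil over a finite field is computable in deterministic polynomial time [8, Theorem 1.5 and Corollary 1.7].

(b) Tests with $h=1$ involve only sets of nodes, so it remains to treat $K^\cap$ with $k=3$. Here $H$ is a plane and the $H_i$ are three distinct lines. Let $\rho$ fix the five labels and send every other line to $H_1$. It preserves dimensions and inclusions, and fixes every $K_e$. So $\rho(W_e)\subseteq(\rho W)_e$ and $c(\rho W)\le c(W)$.

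For a minimum cut, equality must hold on every edge. If $W\prec W'$ are minimum cuts, with witness $e=(u,v)$, then
$$\dim\big(\rho W_u\cap(\rho W')_e\big)\ge\dim(W_u\cap W'_e)>\dim W_e=\dim(\rho W)_e .$$
Thus $\rho W\prec\rho W'$. Finally, the five labels intersect in the same way over every field. ∎

**Example 2.** Consider two networks with observed nodes $v_1,v_2,v_3$. In the first, three relays each have one edge from $S$, and each feeds a different pair of observed nodes. In the second, two relays each feed all three nodes, and they have one and two edges from $S$ respectively.

In both networks the min-cut is $2$ to a single node and $3$ to any two or three. We can minimize over the five labels separately at each relay. This gives $\mu=2+2+2$ in the first network and $\mu=2+3$ in the second. The common rates are $0$ and $1$. ■

### B. The Case of Four Observers

Write $\gamma_p$ for the common rate in characteristic $p$.

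**Theorem 4.** Let $g$ be a function from the primes to the nonnegative integers. The following are equivalent.

1. Some network and observers have $\gamma_p=g(p)$ for all $p$.
2. Some acyclic network with four observed nodes has $\gamma_p=g(p)$ for all $p$.
3. $g(p)=\min g$ for all but finitely many $p$.

The construction uses networks that evaluate expressions. Fix sinks $v_1,\dots,v_k$. Consider a test with $K_e=L_i$ on $\operatorname{In}(v_i)$ and $K_e=H$ elsewhere. A *term* $T$ is an expression in $L_1,\dots,L_k$ built by sums and intersections, and we also write $T$ for its value. Let $s_T$ be the number of sums in $T$. Let $\kappa_T$ be the total of $\dim(T'\cap T'')$ over these sums $T'+T''$.

We *attach* $T$ to a node $u$ recursively.

- If $T=L_i$, add an edge $u\to v_i$.
- If $T=T'\cap T''$, add a node $w$ and an edge $u\to w$. Attach $T'$ and $T''$ to $w$.
- If $T=T'+T''$, add nodes $w',w$ and edges $S\to w'$, $w'\to w$ and $u\to w$. Attach $T'$ to $w'$ and $T''$ to $w$.

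In a minimum cut we may always give the sinks the label $H$.

**Lemma 4.** Let $S$ and the sinks have label $H$, and let $u$ have label $U$. The least contribution of the attached edges to the value of a cut is $s_Th-\kappa_T+d(U,T)$.

*Proof.* See Appendix A. ∎

Let $G_T$ consist of an edge $S\to u$, with $T$ attached to $u$. By Lemma 4 and (1), this network has
$$\mu(H)=(s_T+1)h-\kappa_T-\dim T . \tag{6}$$

**Example 3.** Let $k=4$, write $L_{ij}=L_i\cap L_j$, and take
$$T=(L_{12}+L_{34})\cap(L_{13}+L_{24})\cap(L_{14}+L_{23}).$$
Applied to $K^i$, formula (6) gives $c_i=3$. For $K^\cap$ we have $\kappa_T=0$ and
$$T=\{x\in H:\ x_1+x_2=x_1+x_3=x_1+x_4=0\}.$$
So $\gamma=\dim T$. The vector $(1,-1,-1,-1)$ lies in $H$ only when $2=0$. Hence $\gamma_2=1$, and $\gamma_p=0$ for odd $p$. ■

For the test $K^\cap$, let $b_i\in H$, for $i<k$, be the $i$th unit vector minus the $k$th.

**Lemma 5.** Let $k\ge4$ and $L_i=H_i$. Let $a=\sum_{i\ge3}a_ib_i$, with nonnegative integers $a_i$. One can construct a term of size $O(k(1+\sum_i a_i))$ that has value $\langle a+b_1\rangle$ and $\kappa=0$ over every field.

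*Proof.* See Appendix A. ∎

*Proof of Theorem 4.* Clearly 2 implies 1.

Assume 1. The $c_i$ do not depend on the field, and the definition of $\mu$ makes sense over any field. Take a minimum cut over $\mathbb Q$, and reduce the lattices $W_v\cap\mathbb Z^k$ and $W_e\cap\mathbb Z^k$ modulo $p$. This preserves dimensions and inclusions, so $\mu_{\mathbb F_p}\le\mu_{\mathbb Q}$.

The existence of a cut with source label $H$ and value less than $\mu_{\mathbb Q}$ is a first-order statement about the field. It is false over $\overline{\mathbb Q}$, by the Galois argument of Theorem 3(a). By the Lefschetz principle, it is false over $\overline{\mathbb F}_p$ for all but finitely many $p$. This proves 3.

Assume 3, and let $k=4$. Lemma 5 gives a term $T_p=\langle pb_3+b_1\rangle\cap H_3$ with $\kappa=0$. Its dimension is $1$ in characteristic $p$ and $0$ otherwise. By (6), the common rate of $G_{T_p}$ is a constant plus this dimension. Also, $G_T$ with $T=L_1\cap\dots\cap L_4$ has common rate $1$ over every field.

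Common rates add when networks are glued at $S$ and at the four sinks, because the labels of these nodes are fixed. Glue $g(p)-\min g$ copies of $G_{T_p}$ for each $p$, together with enough networks of rate $1$. We obtain $\gamma_p=g(p)+j$ for a constant $j\ge0$. By Corollary 1, $j\le\gamma_p\le c_1$.

It remains to remove $j$. Add $c_1-j$ parallel edges from $v_1$ to a new sink, and observe that sink in place of $v_1$. Its min-cut is $c_1-j$. Since $H_1$ is a hyperplane, the label of $v_1$ can be enlarged at no cost to either $H_1$ or $H$.

With label $H_1$, the least value is the old $\mu$. With label $H$, it is $c_1-j+\mu'$, where $\mu'$ belongs to the test that constrains only $v_2,v_3,v_4$. In the coordinates $x_2,x_3,x_4$, that test is the direct sum of $K^2,K^3,K^4$. The dimensions $D_K$ add under direct sums, so Theorem 2 gives $\mu'=c_2+c_3+c_4$. The new common rate is therefore
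$$\sum_ic_i-j-\min\Big(\mu,\ \sum_ic_i-j\Big)=\max(\gamma_p-j,\,0)=g(p). \qquad ∎$$

## VI. Exact Dimensions over Large Fields

In this section $\tau=0$, the numbers $n$ and $t$ are fixed, and $q\to\infty$ through powers of a fixed prime $p$. In complexity statements, $n$ and $t$ are given in unary.

The number $D_K(t)$ is the nullity of the following linear system. The unknowns are the values $\phi_1,\dots,\phi_n\in H$ of $\phi$ on the standard basis, and vectors $z_{s,e}\in K_e$. For each slot $s\le t$ and each edge $e=(u,v)$, there is one equation in $H$:
$$z_{s,e}=\sum_j\xi_{s,e,j}\,\phi_j\quad(u=S),\qquad\quad z_{s,e}=\sum_{e'\in\operatorname{In}(u),\ s'<s}N_{e'e}(s,s')\,z_{s',e'}\quad(u\ne S). \tag{7}$$
All coefficients are independent and uniform. By the Schwartz–Zippel lemma, with probability $1-O(q^{-1})$ each term of (2) takes its *generic* value, obtained by treating the coefficients as indeterminates over $\mathbb F_p$.

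### A. Three Observers

We use a theorem of Iwata and Murota [15], in the form of [16, Corollary 2.2]. Consider a block matrix $(x_{\alpha\beta}Q_{\alpha\beta})$, with distinct indeterminates $x_{\alpha\beta}$ and constant blocks $Q_{\alpha\beta}$ of size at most $2\times2$. Its nullity is the maximum of $\sum_\beta\dim X_\beta-\sum_\alpha\dim Y_\alpha$, over subspaces with $Q_{\alpha\beta}X_\beta\subseteq Y_\alpha$ for all $\alpha,\beta$. (Smaller blocks are padded with zeros.) This nullity is computable in deterministic polynomial time [16, Theorem 1.1].

**Theorem 5.** Let $\tau=0$ and $k\le3$. For each test $K$ in (2), the generic value of $D_K(t)$ is
$$\max\Big[\,n\dim A-\sum_{s=1}^t\ \sum_{e=(u,v)}d\big(W_u(s-1),\,W_v(s)\cap K_e\big)\Big],$$
where the maximum is over $A\subseteq H$ and cuts $W(0)\subseteq\dots\subseteq W(t)$ with source label $A$. The generic dimension of the intersection is independent of $p$ and computable in deterministic polynomial time.

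*Proof.* Multiply each equation of (7) by a new indeterminate. The coefficients of the nonzero blocks are then algebraically independent, and each block is an inclusion into $H$. Since $h\le2$, the quoted theorem applies.

Given a sequence of cuts, take $X_j=A$, $Y_{s,e}=W_u(s-1)$ and $X_{s,e}=W_u(s-1)\cap W_v(s)\cap K_e$. These subspaces are admissible and attain the displayed value.

Conversely, given admissible subspaces, let $A=\sum_jX_j$. For $v\ne S$, let $W_v(s)$ be the sum of the $X_{s',e}$ with $e\in\operatorname{In}(v)$ and $s'\le s$. Then $\sum_j\dim X_j\le n\dim A$. Moreover $Y_{s,e}\supseteq W_u(s-1)+X_{s,e}$, so
$$\dim Y_{s,e}-\dim X_{s,e}\ge d(W_u(s-1),X_{s,e})\ge d(W_u(s-1),W_v(s)\cap K_e).$$
This proves the formula. For $h=2$, the map $\rho$ of Theorem 3(b) shows again that five labels suffice. So the value does not depend on $p$. ∎

### B. Many Observers

*Edmonds' problem* over $\mathbb F_p$ asks for the rank of $\sum_jx_jQ_j$ over $\mathbb F_p(x_1,\dots,x_m)$, given $\nu\times\nu$ matrices $Q_j$ over $\mathbb F_p$. It contains symbolic determinant identity testing.

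**Theorem 6.** Fix $p$, let $\tau=0$, and let $k$ be part of the input. Computing the generic dimension of $\bigcap_i\Pi_i(t)$ is equivalent to Edmonds' problem over $\mathbb F_p$, under deterministic polynomial-time Turing reductions. This holds even when the network is acyclic and the observers are nodes.

*Proof.* Equations (2) and (7) reduce the intersection problem to Edmonds' problem.

For the converse, let $k=3+\nu+m\nu$. Write the vectors of $\langle b_3,\dots,b_{k-1}\rangle$ as tuples $(\alpha,\beta_1,\dots,\beta_m)$ of vectors of length $\nu$. Inside this space, define
$$P=\{\beta=0\},\qquad P'=\Big\{\alpha=0,\ \sum_jQ_j\beta_j=0\Big\},\qquad P_j=\{\beta_j=\alpha\}.$$
Each is the value of a term that can be constructed in polynomial time. Indeed, for each vector $a$ in a basis over $\mathbb F_p$, we apply Lemma 5 and the identity $\langle a\rangle=(\langle a+b_1\rangle+\langle b_1\rangle)\cap H_1$, and then sum the results. The zero space is $\bigcap_iH_i$.

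Build a network with edges $S\to u$, $S\to u'$, $u\to u_j$ and $u'\to u_j$, for $j=1,\dots,m$. Attach $P$ to $u$, $P'$ to $u'$, and $P_j$ to $u_j$. Subdivide edges so that the network is layered, with $S$ in layer $0$ and all sinks in layer $t$. Let $n=r$.

An edge leaving layer $i$ carries only zeros before slot $i+1$. Call its packet in that slot its *first packet*. First packets are combinations of first packets, and at time $t$ the sinks hold nothing else. With probability $1-O(q^{-1})$, the first packets of the source form a basis, and all coefficients that combine first packets are nonzero. Assume this. Then $\phi$ is specified freely by its values on that basis.

Consider an attached term $T$, and let $z$ be the value of $\phi$ on the first packet sent into it. We claim that the values on its $s_T$ source packets can be chosen to pass $K^\cap$ on its edges if and only if $z\in T$. In that case, the choices form an affine space of dimension $\kappa_T$.

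We argue by induction. The cases $T=L_i$ and $T=T'\cap T''$ are immediate. For $T=T'+T''$, the value $z'$ on the new source packet must satisfy $z'\in T'$ and $\eta z+\eta'z'\in T''$, with nonzero scalars $\eta,\eta'$. This is solvable exactly when $z\in T'+T''$, and the solutions form a coset of $T'\cap T''$. The claim follows.

The values on the source packets sent towards $u$ and $u'$ must therefore be $(\alpha,0)$ and $(0,\beta)$, with $\sum_jQ_j\beta_j=0$. The term at $u_j$ imposes $\beta_j=x_j\alpha$, where $x_j$ is the ratio of the two accumulated coefficients. Each ratio involves a coefficient used only at $u_j$, so the $x_j$ are independent and uniform in $\mathbb F_q\setminus\{0\}$. Hence
$$D_{K^\cap}(t)=\kappa_P+\kappa_{P'}+\sum_j\kappa_{P_j}+\dim\ker\sum_jx_jQ_j .$$
The numbers $\kappa$ are computed by linear algebra over $\mathbb F_p$. The generic values of $D_{K^i}(t)$ are computed in polynomial time as in Theorem 5, since these tests have $h=1$. By (2), the generic dimension of the intersection determines the generic rank of $\sum_jx_jQ_j$. ∎

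## VII. Conclusions and Discussion

We have shown that subspace cuts determine, up to a bounded error, every dimension that can be formed from the collected subspaces by sums and intersections. Such dimensions reveal more about a network than its ordinary min-cuts do. Three observers can separate networks whose min-cuts to those observers all agree, and the logarithmic term counts nested bottlenecks. With four observers, an overlap can be caused by the characteristic of the field, so methods that diagnose bottlenecks from overlaps must take the field into account.

Several questions remain open. We have not determined how $\lambda$ can vary among fields of one characteristic when $k\ge4$. Theorem 6 uses an unbounded number of observers, and it leaves open the complexity of the exact dimension for fixed $k\ge4$. Our analysis also assumes lossless synchronous links.

## Appendix A. Proofs

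*Proof of Lemma 1.* The annihilator of $\bigcap_i\Pi_i$ is the image of the summation map on $\bigoplus_i\Pi_i^\perp$. We have $\dim\Pi_i^\perp=D_{K^i}$. The kernel consists of the tuples of functionals $f_i\in\Pi_i^\perp$ with sum zero, and these are exactly the maps that pass $K^\cap$. This gives (2).

In general, the annihilator of an expression is the dual expression in the $\Pi_i^\perp$, with sums and intersections exchanged. Assign a functional to each vertex of its parse tree. At a sum, require the functional to be the sum of those of the children. At an intersection, require it to equal both. These linear relations define $H$. The requirement that the functional at a leaf $\Pi_i^\perp$ vanish on the packets of $E_i$ defines the $K_e$.

The root functionals of the maps that pass form exactly the annihilator. Let $K'$ be the restriction of this test to the subspace of $H$ where the root coordinate is zero. Then the annihilator has dimension $D_K-D_{K'}$. ∎

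*Proof of Lemma 2.* A walk is specified by its chain of distinct states and by the number of loops at each state. There are at most $q^C$ chains, and the steps between distinct states contribute a factor between $q^{-C}$ and $q^C$ when their weights are positive.

(a) Fix the chain. Summing over the number of loops at a noncritical state contributes a factor of at most $2$. Once these numbers are chosen, the total number of loops at critical states is fixed. It can be distributed in at most $(t+1)^{\min(\ell,C_0)}$ ways.

(b) Fix the chain of the given walk. For $t\ge2C_0$, at least $t/2$ steps remain for loops. They can be distributed among $\ell+1$ critical states in at least $(t/2)^\ell/\ell!$ ways. For $t<2C_0$, the constant walk has weight $1$, which suffices. ∎

*Proof of Lemma 3.* A minimum cut attains surplus $-\mu(A)$. Conversely, let $(X',Y')$ be a subpencil with $Y'\supseteq Y_A$. Set $W_S=A$. For $v\ne S$, let $W_v$ be the sum of the projections of $X'$ to the coordinates in $\operatorname{In}(v)$.

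The maps $B_{e'e}$ and the inclusion $Y_A\subseteq Y'$ give $Y(W)\subseteq Y'$. The map $B_0$ gives $X'\subseteq Y'$. For $e=(u,v)$, coordinate $e$ of any vector in $X'\cap Y(W)$ lies in $K_e\cap W_v\cap W_u$. So $X'\cap Y(W)\subseteq X(W)$, and
$$\dim Y'-\dim X'\ge\dim Y(W)-\dim(X'\cap Y(W))\ge c(W)\ge\mu(A).\qquad ∎$$

*Proof of Lemma 4.* We use induction on $T$. The case $T=L_i$ is the definition of the value. In the other two cases, we omit the constants contributed by $T'$ and $T''$, and write $R$ and $R'$ for the labels of $w$ and $w'$.

For $T=T'\cap T''$, the cost is $d(U,R)+d(R,T')+d(R,T'')$. By (1) it is at least $d(U,T)$, with equality at $R=T$.

For $T=T'+T''$, the cost is
$$d(H,R')+d(R',T')+d(R',R)+d(U,R)+d(R,T'').$$
By (1), the first three terms total at least $h-\dim(R\cap T')$. Furthermore,
$$\dim(R\cap T')+\dim(R\cap T'')\le\dim(T'\cap T'')+\dim(R\cap T).$$
So the cost is at least
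$$h-\dim(T'\cap T'')+d(U,R)+d(R,T)\ \ge\ h-\dim(T'\cap T'')+d(U,T).$$
Equality holds at $R'=T'$ and $R=T$. ∎

*Proof of Lemma 5.* The lines $\langle b_i\rangle$ and $\langle b_i-b_j\rangle$ are intersections of $k-2$ of the spaces $H_1,\dots,H_k$. In particular we have a term for $a=0$. For $i\ge3$, the following identities hold over every field:
$$
\begin{aligned}
\langle b_1-b_2-b_i\rangle&=(\langle b_1-b_2\rangle+\langle b_i\rangle)\cap(\langle b_1-b_i\rangle+\langle b_2\rangle),\\
\langle a+b_i+b_2\rangle&=(\langle a+b_1\rangle+\langle b_1-b_2-b_i\rangle)\cap H_1,\\
\langle a+b_i+b_1\rangle&=(\langle a+b_i+b_2\rangle+\langle b_1-b_2\rangle)\cap H_2 .
\end{aligned}
$$
They turn a term for $a$ into a term for $a+b_i$, using the old term once and $O(k)$ further symbols. Each sum is a sum of two lines that are distinct over every field, so $\kappa=0$. ∎
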